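# The Cost of Exact Signal Scanning with Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of operations needed to evaluate a neural network exactly on all overlapping windows of a signal is determined. For networks composed of convolutional, aggregation, recurrent and attention layers, the optimal cost per window of length $B$ is $\Theta(1)$, $\Theta(B)$ or $\Theta(B^2)$, and a simple rule on the order of the layers tells which. The lower bounds use no complexity hypothesis. They hold for almost all weights and signals, against algorithms with arbitrary smooth operations and free branching. In particular, transformers with two blocks can be scanned at linear cost per window, whereas $L\ge3$ blocks with $H$ heads require $\Theta(LHB^2)$ operations. For causal ReLU transformers with rotary position encoding, the least number of exponentials and logarithms is found exactly for every finite set of token strings. Beyond the first block, shared prefixes are essentially the only source of savings.

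## I. Introduction

A network trained on short windows is commonly applied to a long signal by moving it along one sample at a time. Neighboring windows have almost all of their input in common, so it is natural to expect that they can share almost all of their computation.

For Convolutional Neural Networks (CNNs), this is correct. Giusti *et al.* [1] showed how to share intermediate results even across pooling layers. Thom and Gritschneder [2] proved this method exact with their theory of subsignal compatible transformations, and computed its speedup over window-by-window evaluation. Their analysis compares particular schemes. It leaves open which architectures admit rapid exact scanning at all, and how rapid the best scheme is.

These questions matter because present-day layers mix information across the entire window. Hedegaard *et al.* [3] gave an exact scheme of linear cost per window for transformers with one or two blocks. Carreto Picón *et al.* [4] note that no such scheme is available for deeper transformers, and obtain linear cost by changing the computed function. For language models, the choice is likewise between recomputing every window and accepting different outputs [5]. Exact reuse in serving systems relies on common prefixes [6]. It has not been established whether these limitations are inherent.

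Known lower bounds concern a single evaluation with specially constructed inputs or weights. Under the Strong Exponential Time Hypothesis, attention needs time $B^{2-o(1)}$ [7], and Saha *et al.* [8] raised this to $LHB^{2-o(1)}$ for transformers of at least logarithmic width. That hypothesis implies the Exponential Time Hypothesis, of which a refutation has recently been announced [9]. For width $\Omega(B)$, a bound of $LHB^{\omega-o(1)}$ holds in exact arithmetic [8], where $\omega$ is the matrix multiplication exponent. Lin and Myrisiotis [10] extended it to branching algorithms. None of these results prevents the cost of a deep network from being spread over $B$ overlapping windows.

This paper contributes

(i) the optimal order of the scanning cost for every arrangement of convolutional, aggregation, recurrent and attention layers (Theorem 10);

(ii) an unconditional bound of $\Theta(LHB^2)$ per window for transformers of constant width with $L\ge3$ blocks, together with the best possible speedup in the number of exponentials, which is asymptotically only $(L-1)/(L-2)$ (Theorem 11); and

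(iii) an exact formula for the number of exponentials and logarithms needed to evaluate a causal transformer on any given set of token strings (Theorem 13).

The main tool is a count of algebraically independent derivatives. Counting derivatives to obstruct smooth superpositions goes back to Hilbert's thirteenth problem and to Ostrowski [11], and transcendence degree is a classical tool of algebraic complexity [12]. Non-rational operations have been counted before for algebraic functions [13], [14]. Contribution (iii) uses a theorem of Ax [15], which was applied to attention in [16] for a different purpose.

Section II fixes the networks and the model of computation. Section III gives the scanning schemes. Section IV relates derivatives to cost, and Sect. V proves that the schemes are optimal. Token strings are treated in Sect. VI, and Sect. VII concludes.

## II. Prerequisites

This section introduces the networks under study and then states what an exact algorithm is allowed to do.

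### A. Networks and Scanning

A signal $\xi=(\xi_1,\dots,\xi_D)$ has samples in $\mathbb R^m$, with $m\ge9$ channels. A function $f$ of $B$ samples is applied to all $n:=D-B+1$ windows. In the notation of [2], the task is to compute
$$\operatorname{Slide}_f(\xi)_i:=f(\xi_i,\dots,\xi_{i+B-1}),\qquad i=1,\dots,n.$$

Within a window, a network starts from the states $h_j=E\xi_j\in\mathbb R^m$. It applies residual layers $h_j\mapsto h_j+\Lambda_j$, where $\Lambda_j$ is computed from normalized states $\bar h$. The output is a linear form of the final $\bar h_B$. The normalization is the identity, the map $h\mapsto h/\sqrt{\varepsilon+\|h\|^2/m}$ with fixed $\varepsilon>0$, or this map applied after subtracting the mean of the channels.

The *range* of position $j$ is $R_j=\{1,\dots,j\}$ in a causal network and $R_j=\{1,\dots,B\}$ in a bidirectional one. Put $Z:=\sum_j|R_j|$, which equals $B(B+1)/2$ or $B^2$. When positions are counted in the whole signal, the range of $j$ in window $i$ is written $R_{ij}$. Its least element is $i$.

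There are five layer types.

*Perceptron layers* compute $\Lambda_j=O\sigma(U\bar h_j+\beta)+\beta'$.

*Convolutional layers* compute $\Lambda_j=\sum_{|\delta|\le k_0}U_\delta\bar h_{j+\delta}$, with zeros outside the window.

*Aggregation layers* compute $\Lambda_j=O\big((U\bar h_j+\beta)\odot\operatorname{Agg}(V\bar h)_j\big)$. Here $\operatorname{Agg}(h)_j=\psi(h_j,S_j)$, where $S_j$ is the ordered product of the $\phi(h_l)$, $l\in R_j$, under an associative operation. This operation and the maps $\phi,\psi$ are fixed and have constant cost. The map $\operatorname{Agg}$ must be analytic with $\operatorname{Agg}(0)=0$. The derivative $g_{jl}$ at zero of the first channel of $\operatorname{Agg}(h)_j$ with respect to the first channel of $h_l$ must be nonzero whenever $l\in R_j$ and $|R_j|\ge2$. Global average pooling, normalization over the window, and linear recurrences with input-dependent decay are examples of such maps.

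*Recurrent layers* compute $\Lambda_j=Oz_j+\beta'$, where $z_j=\tanh(U\bar h_j+Vz_{j-1}+\beta)\in\mathbb R^m$.

*Attention layers* sum the outputs of their heads. Each head computes
$$O\sum_{k\in R_j}p_{jk}V\bar h_k,\qquad p_{jk}\propto\exp\langle Q\bar h_j,\Omega_{j-k}K\bar h_k\rangle,\qquad \sum_{k\in R_j}p_{jk}=1 .$$
The matrices $\Omega_\delta$ are fixed, and their upper left entries $\rho_\delta$ are nonzero. This covers plain attention, where $\rho_\delta=1$, and rotary position encoding [17], where $\rho_\delta=\cos\delta$.

The last three types are called *global*. A network has $L$ *blocks*, each consisting of a convolutional or global layer followed by a perceptron layer. In a *transformer*, every block has an attention layer with $H$ heads. The *weights* are the entries of all matrices other than the $\Omega_\delta$, the biases, the initial recurrent states $z_0$, and the output form. Widths and filter sizes are treated as constants.

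The activation $\sigma$ must agree at each point with one of finitely many real-analytic functions on $\mathbb R$. This admits ReLU, the usual smooth activations, and the zero function.

More is assumed in one case only, namely for networks with two or more aggregation layers and no other global layer. There, $\sigma$ must be analytic, and $\exp$ must be a limit of rescalings $t\mapsto a_1\sigma(a_2t+a_3)+a_4$. Throughout, limits are locally uniform in all derivatives. The condition holds for tanh, the logistic function, softplus and SiLU by letting $a_3\to-\infty$. It holds for GELU by also taking $a_2=1/|a_3|$.

**Definition 1.** An attention layer is *interior* if there is a global layer before it and another after it. Let $M$ be the total number of heads in interior layers. The *scanning exponent* $\gamma$ of the network is

- $0$, if it has no attention layer, no recurrent layer, and at most one aggregation layer;
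- $2$, if $M\ge1$;
- $1$, otherwise.

### B. Exact Algorithms

**Definition 2.** A *circuit* is a finite sequence of operations, some of whose results are designated as outputs. Each operation applies an arbitrary $C^\infty$ function with open domain to at most two inputs or earlier results.

An *exact algorithm* for a map $F$ is a countable family of circuits together with an arbitrary selection rule. For each input $x$, the rule selects a circuit that is defined at $x$ and returns $F(x)$. The *cost* at $x$ is the number of operations of that circuit.

A circuit or algorithm is *elementary* if it uses only constants, $+,-,\times,/$, square roots, $\exp$ and $\log$. Its *transcendental cost* counts only $\exp$ and $\log$.

Selecting the circuit is free. The model therefore contains every real-number program with comparisons, rounding, table lookups and caches, since such a program has countably many execution paths. It includes the exact models of [8], [10]. In Sects. III–V the input is the signal, and the algorithm may depend on the weights in any way.

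## III. Scanning Schemes

The upper bounds combine known devices: signal-based application of convolutions [2], the block decomposition used for running maxima [18], and the treatment of the first and last attention layer from [3].

**Lemma 3.** *For a fixed architecture, large $B$ and $n\ge B$, the map $\operatorname{Slide}_f$ can be computed at cost $O(nB^\gamma)$. For transformers with $L\ge3$, the scheme uses $nMZ+O(nHB)$ exponentials and $O(nLB)$ evaluations of $\sigma$, with constants independent of $L$ and $H$.*

*Proof.* Let $\Delta$ be the sum of the filter radii of all convolutional layers. The *core* of a window consists of its positions at distance at least $\Delta$ from both ends. Run the layers preceding the first global layer once on the whole signal. This gives the correct states on every core, and the other $2\Delta$ states cost $O(1)$ per window. The output of the last global layer is needed only at the final $\Delta+1$ positions of each window.

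Let $\gamma=0$. Only an aggregation layer can remain, and each range it needs consists of the core and $O(1)$ further positions. Cut the signal into segments of the core's length, and compute all prefix and suffix products within each segment. The product over any core is then a suffix product times a prefix product. The total cost is $O(D)=O(n)$.

Let $\gamma\ge1$. Every layer other than attention costs $O(B)$ per window. So does an attention layer that is the last global layer, since it has only $\Delta+1$ queries. Interior heads are evaluated directly, with $Z$ exponentials and $O(Z)$ operations each.

It remains to treat an attention layer that is the first global layer. Using the signal-wide states, compute the unnormalized attention weights for all pairs with $|j-k|<B$. For each $j$, form running sums of these weights, and of the weighted values, outwards from $k=j$. This costs $O(nB)$ per head. For a query in the core of a window, the numerator and denominator of the head each consist of two running sums and at most $2\Delta$ boundary terms. The $2\Delta$ boundary queries are evaluated directly.

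For transformers, $\Delta=0$, and the stated counts follow. ∎

## IV. Derivatives and the Cost of Computation

This section shows that a map with many algebraically independent derivatives is expensive, and that one expensive choice of weights makes almost all choices expensive. Functions are called *algebraically independent* if no nonzero real polynomial in them vanishes identically.

### A. The Lower Bound Principle

Let $F(w,x)$ be vector-valued and real-analytic on $\mathbb R^P\times\mathbb R^J$. A *limit* of $F$ is a map $G(x)$ in the closure of the family $\{F(w,\cdot)\}$. Let $X_1,\dots,X_N$ be operators, each taking a partial derivative in $x$ of order at most $d$ of one component.

**Lemma 4.** *Let $G$ be a limit of $F$.*

*(a) Suppose $X_1G,\dots,X_NG$ are algebraically independent. Then for all $w$ in an open set with null complement, every circuit with fewer than $N/\binom{d+2}{2}$ operations agrees with $F(w,\cdot)$ only on a null set.*

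*(b) Suppose they are algebraically independent together with $x_1,\dots,x_J$. Then for almost all $w$, every elementary circuit of transcendental cost less than $N$ agrees with $F(w,\cdot)$ only on a null set.*

*Proof.* (a) Consider a circuit $\Gamma$ with $T<N/\binom{d+2}2$ operations at a point of its domain. For each operation, record its partial derivatives of orders $0,\dots,d$ at its current arguments. This gives fewer than $N$ numbers in total. By the chain rule, each $X_\nu\Gamma$ is a polynomial in these numbers, and the polynomial depends only on the wiring of $\Gamma$.

Any $N$ polynomials in fewer than $N$ variables satisfy a nonzero relation. There are finitely many wirings. The product $\Phi$ of their relations is therefore a nonzero polynomial with $\Phi(X_1\Gamma,\dots,X_N\Gamma)=0$ for all the circuits in question.

The analytic function $\Psi(w,x):=\Phi(X_1F,\dots,X_NF)$ is not identically zero, since otherwise $G$ would satisfy the relation $\Phi$. Choose $x_0$ with $\Psi(\cdot,x_0)\not\equiv0$. The set of $w$ with $\Psi(w,x_0)\ne0$ is open with null complement. For such $w$, the zeros of $\Psi(w,\cdot)$ form a null set.

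Finally, all derivatives of a smooth function $g$ vanish at almost every zero of $g$. Indeed, every exceptional zero lies in one of the countably many hypersurfaces $\{\partial^\alpha g=0,\ \nabla\partial^\alpha g\ne0\}$. Apply this to the components of $\Gamma-F(w,\cdot)$. Almost every point of agreement is then a zero of $\Psi(w,\cdot)$.

(b) The monomials of bounded degree in $x$ and the $X_\nu G$ are linearly independent, so their evaluation matrix at suitable points is nonsingular. The corresponding determinant for $F(w,\cdot)$ is analytic in $w$ and not identically zero. Doing this for every degree shows that, for almost all $w$, the coordinates and the $X_\nu F(w,\cdot)$ are algebraically independent. By analyticity, they remain so on every nonempty open set.

An elementary circuit is analytic on its open domain. If it agrees with $F(w,\cdot)$ on a set of positive measure, it does so on a connected component of that domain. There, the coordinates and all intermediate results generate a field that is closed under differentiation. Its transcendence degree over $\mathbb R$ is at most $J+T$, where $T$ is the transcendental cost. The field contains $J+N$ independent elements, so $T\ge N$. ∎

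If $\sigma$ is not analytic, replace each of its occurrences in the computation by one of its analytic pieces. This yields finitely many analytic *branches*, and at every input the network agrees with one of them. The limits used below for such $\sigma$ switch off all perceptron layers, so they are limits of every branch. An algorithm has only countably many circuits. Hence Lemma 4 bounds the cost of every exact algorithm at almost every input.

### B. Two Auxiliary Facts

**Lemma 5.** *A network without normalization whose ninth channel is always zero is a limit of the same architecture with normalization.*

*Proof.* Multiply the initial states and the output of each layer by $\eta$. Multiply every linear map applied to $\bar h$ by $\sqrt\varepsilon/\eta$. A state $\eta h$ is then read as $h/\sqrt{1+\eta^2\|h\|^2/(m\varepsilon)}$, which tends to $h$ as $\eta\to0$. Subtraction of the channel mean is undone by subtracting the ninth channel from every channel. ∎

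Normalization is therefore ignored whenever a limit is constructed.

**Lemma 6.** *For each of finitely many real variables $\kappa_k$, let a finite list of frequencies be given that is linearly independent over $\mathbb Q$. Then the variables and all functions $\exp(\omega\kappa_k)$, with $\omega$ in the list for $k$, are algebraically independent. This remains true if the exponentials are partitioned into groups, each is divided by the sum of its group, and one member of each group is dropped.*

*Proof.* Distinct monomials in the exponentials are exponentials of distinct linear forms. Along a generic ray they have distinct exponential growth rates, which polynomial coefficients cannot offset. This proves the first claim.

The retained quotients generate the same field as the ratios of the retained exponentials to the dropped member of their group. These ratios are equally many, and they are independent together with the variables by the first claim. ∎

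## V. Computational Complexity Analysis

Limits of $\operatorname{Slide}_f$ with many independent derivatives are now constructed. The first six channels are named $q,t,s,u,\kappa,v$, and the embedding copies them from the signal. All other channels start at zero, and two of them are named $y$ and $o$. The output is channel $o$ at the final position. Layers and heads that are not mentioned are switched off by setting their output weights to zero.

### A. Networks with Interior Attention

The first global layer can give every position a value that identifies its window. The last global layer can make every position affect the output.

**Lemma 7.** *Every global layer has the following two limits.*

*(a) A layer that adds $\sum_{j=i}^{i+B-1}\alpha_{j-i}y_j$ to channel $o$ at the final position of window $i$, where all coefficients $\alpha_{j-i}$ are nonzero constants.*

*(b) A layer that changes channel $u$ at position $j$ of window $i$ into $\mu_{ij}=u_j+\nu_{ij}(q,t,s)$, where the functions $\mu_{ij}$ with $|R_{ij}|\ge2$ are analytic and linearly independent over $\mathbb R$.*

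*Proof.* For attention, a head with zero scores gives (a). For (b), use scores $\rho_{j-l}q_jt_l$ and values $s_l$, so that $\nu_{ij}=\sum_{l\in R_{ij}}p_{ijl}s_l$.

For aggregation, $\eta^{-1}\operatorname{Agg}(\eta h)$ tends to the linearization at zero. A constant gate gives (a). The gate $q_j$ gives $\nu_{ij}=q_j\sum_{l\in R_{ij}}g_{ijl}s_l$, where $g_{ijl}$ denotes $g_{jl}$ shifted to window $i$.

For a recurrent layer, rescalings of tanh can be absorbed into the weights. In the limit, each unit may therefore use the identity or $\exp$ as its activation. An identity unit forms running sums, which gives (a). Adding an exponential unit gives $\nu_{ij}=\exp(q_j+s_i+\dots+s_j)$.

In all three cases, $\nu_{ij}$ depends on $q$ only through $q_j$, and on $s$ only through the $s_l$ with $l\ge i$. Moreover, $\partial_{q_j}\partial_{s_i}\nu_{ij}\not\equiv0$ if $|R_{ij}|\ge2$. For attention, this derivative equals $\rho_{j-i}p_{iji}(1-p_{iji})$ when $t$ is the indicator of position $i$. The other two cases are immediate.

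Suppose the $\mu_{ij}$ satisfy a nontrivial linear relation. Choose a pair $(i,j)$ with nonzero coefficient and least $i$. The operator $\partial_{q_j}\partial_{s_i}$ annihilates every other term of the relation but not this one, a contradiction. ∎

The next statement is the central step. Although the signal has only $O(n+B)$ coordinates and the result only $n$, derivatives of bounded order expose nearly every interior attention weight of every window.

**Lemma 8.** *Let $M\ge1$, let $r\ge1$ be an integer, and put $b:=\lceil M^{1/r}\rceil$. Then $\operatorname{Slide}_f$ has a limit with at least*
$$nM\big(Z-(rb+1)B\big)$$
*derivatives of order $r+2$ that are algebraically independent together with the coordinates of the signal.*

*Proof.* Use Lemma 7(b) for the first global layer and Lemma 7(a) for the last. Choose real numbers $\lambda_1,\dots,\lambda_M$ that are linearly independent over $\mathbb Q$. Interior head $a$ uses the query $\lambda_a\mu_{ij}$, the key $\kappa_k$ and the value $v_k$, and writes to channel $y$. No interior head reads $y$. The resulting limit is
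$$G_i=\sum_{j=i}^{i+B-1}\alpha_{j-i}\sum_{a=1}^M\sum_{k\in R_{ij}}p^a_{ijk}v_k,\qquad p^a_{ijk}\propto\exp(\lambda_a\mu_{ij}\rho_{j-k}\kappa_k).$$
From now on, only pairs $(i,j)$ with $|R_{ij}|\ge rb+2$ are considered. Partition each such range into one spare position, $r$ sets $S_1,\dots,S_r$ of size $b$, and a remainder $S_0$.

*Independence of the attention weights.* Fix $k$. Consider a nontrivial integer combination of the functions $\lambda_a\rho_{j-k}\mu_{ij}$, taken over all $a$ and all pairs with $k\in R_{ij}$. By the choice of the $\lambda_a$, some $\mu_{ij}$ has a nonzero total coefficient. By Lemma 7(b), the combination is a nonzero analytic function, and it does not involve $\kappa$.

There are countably many such combinations. Hence, for almost every value of the coordinates other than $\kappa$, the frequencies of each $\kappa_k$ are linearly independent over $\mathbb Q$. Fix such a value. Then all $\mu_{ij}$ are nonzero. By Lemma 6, the $\kappa_k$ and the $p^a_{ijk}$ with $k$ not spare are algebraically independent, and they may be treated as indeterminates.

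*The derivatives.* Fix $(i,j)$ and omit these indices from $p$ and $\mu$. For $l\ne k$,
$$\partial_{\kappa_l}p^a_k=-\lambda_a\mu\rho_{j-l}\,p^a_kp^a_l .$$
The variable $u_j$ enters $G_i$ only through $\mu=\mu_{ij}$. For $k\in S_0$ and $\mathbf l=(l_1,\dots,l_r)\in S_1\times\dots\times S_r$, it follows that
$$X_{ijk\mathbf l}:=\partial_{u_j}\partial_{v_k}\partial_{\kappa_{l_1}}\!\cdots\partial_{\kappa_{l_r}}G_i
=C\,\partial_\mu\Big(\mu^r\sum_a\lambda_a^r\,p^a_kp^a_{l_1}\cdots p^a_{l_r}\Big),$$
where $C=(-1)^rr!\,\alpha_{j-i}\,\rho_{j-l_1}\cdots\rho_{j-l_r}\ne0$. Furthermore,
$$\partial_\mu p^a_l=\lambda_ap^a_l\Big(\rho_{j-l}\kappa_l-\sum_{l'\in R_{ij}}p^a_{l'}\rho_{j-l'}\kappa_{l'}\Big).$$
The spare weight is one minus the sum of the others. Thus $X_{ijk\mathbf l}$ is a polynomial in the indeterminates. Setting the indeterminates $\kappa$ to zero turns it into
$$Cr\mu^{r-1}\sum_a\lambda_a^r\,p^a_kp^a_{l_1}\cdots p^a_{l_r}.$$

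*Separation of the heads.* Since $b^r\ge M$, the heads can be assigned distinct tuples $\mathbf l(a)$. For $l\in S_1\cup\dots\cup S_r$, substitute $1$ for $p^a_l$ if $l$ occurs in $\mathbf l(a)$, and $0$ otherwise. Do this for all pairs $(i,j)$.

Each $X_{ijk\mathbf l(a)}$ becomes a nonzero multiple of $p^a_{ijk}$, and these are distinct indeterminates. A polynomial relation among the $X_{ijk\mathbf l(a)}$ would survive the substitution, so there is none.

Nor is there a relation with coefficients in $\mathbb R[\kappa]$. Given one, replace $\kappa$ by $\tau\kappa^*$ with a generic vector $\kappa^*$, divide by the highest power of $\tau$ that divides all coefficients, and set $\tau=0$. The same substitution then yields a contradiction. Finally, a relation involving all coordinates of the signal would remain nontrivial for almost every value of the coordinates other than $\kappa$, and this has just been excluded.

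The number of derivatives obtained is $M\sum_{i,j}\max\{0,|R_{ij}|-rb-1\}$, which is at least the claimed number. ∎

### B. Networks with Scanning Exponent One

**Lemma 9.** *If $\gamma=1$, then $\operatorname{Slide}_f$ has a limit with at least $n(B-1)$ algebraically independent first derivatives.*

*Proof.* Suppose first that there is an attention layer. Use one head with scores $\rho_{j-k}u_j\kappa_k$ and values $v_k$, writing to $o$. Then $\partial_{v_k}G_i=p_{ijk}$ with $j=i+B-1$. Fix $u$ so that, for each $k$, the numbers $\rho_{j-k}u_j$ are linearly independent over $\mathbb Q$. Lemma 6 gives the claim.

Suppose next that there is a recurrent layer. One exponential unit computes $z_{ij}=\exp(s_j+z_{i,j-1})$ with $z_{i,i-1}=0$. For $G_i=z_{i,i+B-1}$,
$$\partial_{s_j}G_i=z_{ij}z_{i,j+1}\cdots z_{i,i+B-1}.$$
These $nB$ derivatives generate the same field as the $nB$ functions $z_{ij}$, so it suffices to show that the latter are independent.

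Put $s_j=\lambda_j\tau$, where $0<\lambda_1<\lambda_2<\cdots$ are linearly independent over $\mathbb Q$, and let $\tau\to\infty$. Order the pairs lexicographically by $(j-i,i)$. Induction on $\log z_{ij}=\lambda_j\tau+z_{i,j-1}$ shows that the ratio of $z_{ij}$ to $\tau$, and to each earlier $z$, tends to infinity.

Every nontrivial integer combination of the $\log z_{ij}$ therefore tends to $\pm\infty$. If it involves a pair with $j>i$, its latest term $z_{i,j-1}$ dominates. Otherwise it is a nonzero multiple of $\tau$. Among finitely many distinct monomials in the $z_{ij}$, one thus dominates all others, which proves independence.

In the remaining case there are two aggregation layers. Use Lemma 7(b) for the first, let the subsequent perceptron layer write $\exp(\mu_{ij})$ to $y$ in the limit, and use Lemma 7(a) for the second. At $u=0$,
$$\partial_{u_j}G_i=\alpha_{j-i}\exp\Big(q_j\sum_{l\in R_{ij}}g_{ijl}s_l\Big).$$
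For fixed $j$, the sums with $|R_{ij}|\ge2$ are linear forms with distinct first variables $s_i$. Fix $s$ so that their values are linearly independent over $\mathbb Q$ for every $j$. Now apply Lemma 6 to the variables $q_j$. ∎

### C. The Optimal Cost of Scanning

The main result can now be stated.

**Theorem 10.** *Fix an architecture with scanning exponent $\gamma$. Let $B$ be sufficiently large and $n\ge B$.*

*(a) For all weights, $\operatorname{Slide}_f$ has an exact algorithm of cost $O(nB^\gamma)$.*

*(b) For all weights in an open set with null complement, every exact algorithm for $\operatorname{Slide}_f$ has cost $\Omega(nB^\gamma)$ on almost every signal.*

*The constants depend only on the architecture.*

*Proof.* Part (a) is Lemma 3. Part (b) follows from Lemma 4(a). For $\gamma=2$, use Lemma 8 with $r=1$. For $\gamma=1$, use Lemma 9. For $\gamma=0$, switch off all layers and output channel $q$. The outputs are then $n$ distinct coordinates, and Lemma 4(a) applies with $d=0$. ∎

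For transformers, the dependence on depth and on the number of heads is determined as well.

**Theorem 11.** *Fix an integer $r\ge1$. Consider transformers with $L\ge3$ and $M=(L-2)H\le B^{r/2}$, where $B$ is sufficiently large. The constants below are independent of $L$, $H$, $B$ and $n$.*

*(a) For every $n\ge1$ and all weights in an open set with null complement, every exact algorithm for $\operatorname{Slide}_f$ has cost $\Omega(nLHB^2)$ on almost every signal. Window-by-window evaluation is thus optimal up to a constant factor.*

*(b) For almost all weights, every exact elementary algorithm has transcendental cost at least $(1-O(B^{-1/2}))\,n(L-2)HZ$ on almost every signal. If $n\ge B$ and $\sigma$ has an elementary algorithm of bounded cost, then $(1+O(B^{-1}))\,n(L-2)HZ$ is attained.*

*Proof.* In Lemma 8, $b\le\sqrt B+1$ and $Z\ge B^2/2$. There are hence $(1-O(B^{-1/2}))\,nMZ$ independent derivatives of order $r+2$. The two parts of Lemma 4 give the two lower bounds, since $M\ge LH/3$. Direct evaluation costs $O(LHB^2)$ per window. The last claim follows from Lemma 3, because $H\le M$ and $L\le3M$. ∎

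### D. Discussion

Window-by-window evaluation needs only one query in the last block, so its transcendental cost is $(1+O(B^{-1}))(L-1)HZ$ per window. In the setting of Theorem 11(b), the best possible speedup is therefore
$$\big(1+O(B^{-1/2})\big)\,\frac{L-1}{L-2}.$$
In other words, overlap saves the exponentials of the first block and asymptotically nothing else. The restriction to two blocks in [3] is inherent.

Small architectural changes can alter the exponent. Appending an aggregation layer to a two-block transformer raises the cost per window from $\Theta(B)$ to $\Theta(B^2)$. Adding a second aggregation layer to a CNN raises it from $\Theta(1)$ to $\Theta(B)$.

The lower bounds also exclude conversion to another architecture. A dilated CNN, a recurrent network and a transformer with a rolling cache are all algorithms in the sense of Definition 2. If $\gamma=2$, none of them reproduces a generic scanned network on a set of positive measure at cost $o(B^2)$ per window.

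## VI. Signals over a Finite Alphabet

Token strings cannot be differentiated, and their repetitions offer further opportunities for reuse. This section determines exactly how much can be reused, by differentiating with respect to the weights instead.

Consider a causal transformer with $L\ge2$, whose initial states are trainable vectors indexed by the tokens. Assume that $\rho_0,\rho_1,\dots$ are linearly independent over $\mathbb Q$. This holds for rotary encoding, because $e^{\sqrt{-1}}$ is transcendental.

A finite set $\mathcal X$ of nonempty strings is given, and the network's output is required for each of them. The algorithm may be tailored to $\mathcal X$ in any way. It receives the weights as input, so tables computed from the weights count towards its cost.

### A. A Criterion for Exact Optimality

A *radical expression* is built from constants, arithmetic and square roots, with nonzero denominators and positive radicands throughout its domain. Let $\hat F(x,e)$ and $\hat z_\nu(x,e_1,\dots,e_{\nu-1})$, for $\nu=1,\dots,N$, be radical expressions on $\mathbb R^J\times(0,\infty)^N$, where $\hat F$ may be vector-valued. For *offsets* $\theta\in\mathbb R^N$, define recursively
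$$z_\nu=\hat z_\nu(x,e),\qquad e_\nu=\exp(z_\nu+\theta_\nu),\qquad F(x,\theta)=\hat F(x,e).$$

The following theorem of Ax [15, Theorem 3] is used. Let $y_1,\dots,y_K$ be analytic on a connected open set and linearly independent over $\mathbb Q$ modulo constants. Then the $y_\nu$ and $\exp(y_\nu)$ generate a field whose transcendence degree over $\mathbb R$ is at least $K$ plus the generic rank of the Jacobian of $(y_1,\dots,y_K)$.

**Lemma 12.** *Suppose that, at $\theta=0$,*

*(i) the coordinates of $x$ and the exponents $z_\nu$ are linearly independent over $\mathbb Q$ modulo constants, and*

*(ii) the functions $\partial_{\theta_\nu}F$ of $x$ are linearly independent over $\mathbb R$.*

*Then $F(\cdot,0)$ has $N$ derivatives that are algebraically independent together with the coordinates of $x$.*

*Proof.* Apply Ax's theorem to $(x,z)$ at $\theta=0$. It gives transcendence degree at least $2J+N$. The $z_\nu$ are algebraic over $\mathbb R(x,e)$, so the $2J+N$ functions $x_j$, $\exp(x_j)$ and $e_\nu(x,0)$ are algebraically independent.

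Every $x$-derivative of $F$ is a radical expression in $x$ and $e(x,\theta)$, and the expression does not depend on $\theta$. A polynomial relation between $x$ and such derivatives at $\theta=0$ therefore gives a radical expression $g$ with $g(x,e(x,0))\equiv0$.

Suppose $g$ is not identically zero. Being analytic and algebraic on a connected domain, it satisfies a polynomial equation over $\mathbb R[x,e]$ with nonzero constant term. That term vanishes at $(x,e(x,0))$, contrary to independence. Hence $g\equiv0$, and the relation holds for all $\theta$.

By (ii), the Taylor series of the $\partial_{\theta_\nu}F(\cdot,0)$ at $x=0$ are linearly independent. Some $N$ derivatives $X_1F,\dots,X_NF$ thus have a nonsingular Jacobian with respect to $\theta$ at $(0,0)$. The image of $(x,\theta)\mapsto(x,X_1F,\dots,X_NF)$ has interior points, so no nonzero relation holds for all $\theta$. Consequently none holds at $\theta=0$. ∎

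### B. The Exact Number of Exponentials

A string is *mixed* if it contains two different tokens. Let $\mathcal P$ be the set of mixed prefixes of strings in $\mathcal X$, where a string counts as its own prefix. Let $A$ be the number of distinct triples $(\pi_j,\pi_k,j-k)$ with $\pi\in\mathcal P$ and $1\le k<j=|\pi|$. Define
$$N(\mathcal X):=H\Big(A+(L-2)\sum_{\pi\in\mathcal P}(|\pi|-1)+\sum_{\pi\in\mathcal P\cap\mathcal X}(|\pi|-1)\Big).$$

**Theorem 13.** *For every $\mathcal X$, every exact elementary algorithm has transcendental cost at least $N(\mathcal X)$ at almost all weights. If $\sigma$ is ReLU or a polynomial, then $N(\mathcal X)$ exponentials suffice for all weights.*

*Proof. The algorithm.* By causality, a state depends only on the prefix ending at its position. On a prefix that is not mixed, all positions have the same state after every layer, because attention averages identical values. No exponential is needed there.

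For a mixed prefix of length $j$, subtract the score of key $j$ from all scores. This leaves $j-1$ exponentials per head. In the first block, each depends only on its triple. In the last block, only prefixes in $\mathcal X$ are needed. The total is $N(\mathcal X)$.

*Reduction to Lemma 12.* Let $w$ denote the perceptron weights and $x$ all other weights. At $w=0$, the algorithm just described has the form required in Lemma 12, with $N=N(\mathcal X)$. Once (i) and (ii) are verified, Lemma 4(b) applies to every branch. For almost all $w$, a cheaper circuit then agrees with that branch only on a null set of $x$. Fubini's theorem and the countability of the circuits give the lower bound.

Conditions (i) and (ii) exclude linear relations, and such relations persist under specialization and limits. By the rescaling in Lemma 5, they may thus be tested on networks without normalization. Let token $c$ be embedded with a constant channel $1$, variables $q_c,t_c$, and a number $s_c$, where the $s_c$ are distinct.

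A *probe* is a head with query $1$, key $t_c$ and value $s_c$. At a prefix $\pi$ of length $j$, it returns
$$\mu_\pi=\frac{\sum_{k=1}^j s_{\pi_k}Y_{\pi_k,j-k}}{\sum_{k=1}^j Y_{\pi_k,j-k}},\qquad Y_{c,\delta}:=\exp(\rho_\delta t_c).$$
The $Y_{c,\delta}$ are algebraically independent by Lemma 6. Regard $\mu_\pi$ as a rational function of them. The variables in its denominator determine $\pi$, and for mixed $\pi$ the denominator does not divide the numerator. Each $\mu_\pi$ with $\pi\in\mathcal P$ thus has a pole along a hyperplane of its own. These functions are therefore linearly independent over $\mathbb R$.

*Condition (i).* Every exponent is bilinear in the matrices $Q$ and $K$ of its head, so it vanishes to second order at $x=0$. Constants and coordinates therefore cannot occur in a relation.

Given a rational relation among the exponents, choose a head that occurs in it and lies in the latest possible block. Its exponents are linear in its matrix $Q$, and no other exponent in the relation depends on that matrix. The terms of this head must sum to zero on their own.

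If the head is in the first block, give it the query $q_c$ and the key $t_c$. The exponent of the triple $(c,c',\delta)$ becomes $q_c(\rho_\delta t_{c'}-\rho_0t_c)$. Comparing coefficients of $q_ct_{c'}$ and using the independence of the $\rho_\delta$ shows that all its coefficients in the relation vanish.

If the head is in a later block, place a probe in the first block, and give the head the query $\mu_\pi$ and the key $1$. Its exponents become $\mu_\pi(\rho_\delta-\rho_0)$ with $1\le\delta<|\pi|$. The $\mu_\pi$ are independent over $\mathbb R$ and the $\rho_\delta$ over $\mathbb Q$, so its coefficients vanish again. Both cases contradict the choice of the head.

*Condition (ii).* Suppose the derivative of $F$ in an offset direction $\vartheta$ vanishes at $\theta=0$ for all $x$. Fix a head and a mixed prefix $\pi$ of length $j$ at which it is evaluated. Write $\vartheta_k$ for the entry belonging to key $k<j$, and put $\vartheta_j=0$. If the head is a probe with attention weights $p_k$, the derivative of its output is
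$$C_\pi=\sum_{k<l}p_kp_l(\vartheta_k-\vartheta_l)(s_{\pi_k}-s_{\pi_l}).$$
If $C_\pi\equiv0$, the independence of the $Y_{c,\delta}$ forces $\vartheta_k=\vartheta_l$ whenever $\pi_k\ne\pi_l$. As $\pi$ is mixed, all $\vartheta_k$ then equal $\vartheta_j=0$. It remains to show that every $C_\pi$ vanishes.

For a head in the last block, make it a probe and switch off all other heads. The derivative of the output for $\pi\in\mathcal P\cap\mathcal X$ is $C_\pi$ itself. All entries of $\vartheta$ in the last block are therefore zero.

For an earlier head, make it a probe. In addition, activate one head in the last block, with scores $\lambda\rho_{j-k}$ and the probe's outputs as values. For a mixed string $\chi\in\mathcal X$ of length $j$, this gives
$$\sum_{k=1}^j\exp(\lambda\rho_{j-k})\,C_{\chi_1\dots\chi_k}=0\quad\text{for all }\lambda,$$
where $C_\pi=0$ for prefixes that are not mixed. The $\rho_\delta$ are distinct, so every term vanishes. Hence $\vartheta=0$. ∎

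In other words, sharing common prefixes and tabulating the first block is optimal on every instance, down to the last exponential. Apart from prefixes consisting of one repeated token, nothing else can be saved. In particular, a passage repeated behind different mixed prefixes of equal length saves no exponential beyond the first block.

For scanning, let $\mathcal X$ consist of $n$ windows of a text. Suppose their prefixes of length $\ell$ are mixed and pairwise distinct. Then
$$N(\mathcal X)\ge\tfrac12\,n(L-2)H\big(B(B-1)-\ell^2\big).$$
The quadratic cost of Theorem 11 thus holds for every such text with $\ell=o(B)$, even over a binary alphabet.

## VII. Conclusions

The order of a network's global layers determines whether it can be scanned rapidly and exactly. Convolutions with at most one aggregation layer permit constant cost per window. A second aggregation layer, a recurrent layer, or attention as the first or last global layer forces linear cost. One interior attention layer forces quadratic cost. For causal transformers with rotary encoding on token strings, the optimal number of exponentials is given by an explicit count of prefixes.

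These statements concern exact computation over the reals, which is the notion of exactness in [2], [3]. They do not bound the cost of approximation to a fixed accuracy, they permit a null set of exceptional weights, and they do not determine the dependence of the operation count on the width. Within that scope, the schemes given here are optimal.
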